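\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}

\title{Hand-Checkable Lower Bounds for\\ Two Autocorrelation Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Pilanci used semidefinite programming to show that the first
autocorrelation constant $C_{6.2}$ is at least $1.2937$ and that the
Erd\H{o}s minimum overlap constant $C_{6.5}$ is at least $0.37912$. We give
short, self-contained proofs of the stronger bounds $C_{6.2}\ge1.3$ and
$C_{6.5}\ge0.3793$. Each uses one explicit test function: a sum of two
exponentials for the first, and a quadratic plus three cosines for the second.
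There is no solver and no branch and bound, and a pocket calculator suffices
for the arithmetic.
\end{abstract}

\section{Introduction}

Sharp constants in autocorrelation inequalities have become a testing ground
for AI-assisted mathematics \cite{GGTW}. Automated search is well suited to
their upper bounds, where one good example is a complete proof. Lower bounds
need an argument. Kim and Pilanci \cite{KP} had language-model agents look for
such arguments in the form of convex programs. Their main result is the pair of
inequalities
\begin{equation}\label{eq:KP}
C_{6.2}\ge1.2937,\qquad C_{6.5}\ge0.37912
\end{equation}
for the constants defined in Section~\ref{sec:prelim}.

Both proofs end in a large computation. The first needs a dual solution of a
program with four semidefinite blocks. The second subdivides a
three-dimensional parameter box and solves a program with tens of thousands of
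variables on each piece. The dual solutions must then be validated in interval
arithmetic. The other proofs of comparable bounds that we know also depend on
certificates checked by computer.

Two observations make these computations unnecessary. In the overlap problem,
we \emph{average the overlap function with its centered translate}. This
cancels the unknown mean from the second moment and preserves the Fourier
inequalities we need, so there is no parameter left to branch on. In the
autocorrelation problem, we run the argument of Martin and O'Bryant \cite{MO}
with \emph{exponential kernels}. The auxiliary minimization in that argument,
which Matolcsi and Vinuesa \cite{MV} treated with a numerically optimized
polynomial of $119$ terms, then has a closed-form bound.

The outcome is a proof of $C_{6.2}\ge1.3$ and $C_{6.5}\ge0.3793$
(Theorem~\ref{thm:main}), and hence of \eqref{eq:KP}. It consists of four short
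lemmas and a table with eighteen rows, and assumes only textbook Fourier
analysis.

\section{Preliminaries}\label{sec:prelim}

\subsection{Autocorrelation Inequalities}

The names of the constants come from the problem numbers in \cite{GGTW}.

\paragraph{The first autocorrelation inequality.}
$C_{6.2}$ is the best constant such that every non-negative integrable $f$ on
$\R$ satisfies
\begin{equation}\label{eq:62}
\sup_{|t|\le1/2}(f*f)(t)\ \ge\ C_{6.2}\Bigl(\int_{-1/4}^{1/4}f\Bigr)^2 .
\end{equation}
It governs the size of generalized Sidon sets \cite{MO,CS}. Examples show that
$C_{6.2}<1.503$; see \cite{KP} for references.

\paragraph{The Erd\H{o}s minimum overlap problem.}
Let $f,g:[-1,1]\to[0,1]$ be measurable, with $f+g=1$ and $\int f=1$, and extend
both by zero to $\R$. Their \emph{overlap function} is
\begin{equation}\label{eq:M}
M(x)=\int f(t)\,g(x+t)\,dt .
\end{equation}
$C_{6.5}$ is the infimum of $\sup M$ over all such pairs. Examples show that
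$C_{6.5}<0.3809$; again see \cite{KP}.

\subsection{Test Functions and Certified Bounds}

A \emph{density} is a non-negative function on $\R$ with integral $1$. We write
$\hat f(\xi)=\int f(x)e^{-i\xi x}\,dx$ and $\tilde f(x)=f(-x)$. The
\emph{energy} of a density $\nu$ for a bounded even kernel $K$ is
\[
\En_K(\nu)=\iint K(x-y)\,\nu(x)\,\nu(y)\,dx\,dy .
\]
In each problem, $\Omega$ denotes the supremum to be bounded. Our certificate
is a test function whose average (or energy) has an upper bound in terms of
$\Omega$ and a lower bound independent of $f$.

\section{Method}\label{sec:method}

This section states the four lemmas. They are proved in
Appendices~\ref{app:overlap} and~\ref{app:auto}.

\subsection{Removing the Mean from the Overlap Problem}

Moser and Murdeshwar \cite{MM} used the variance of $M$, and White \cite{W}
added constraints on its Fourier coefficients. The second moment of $M$ is
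$\frac23+\frac12m^2$, where $m$ is the unknown mean, and $m$ is one of the
parameters subdivided in \cite{W,KP}. The centered translate of $M$ has second
moment $\frac23-\frac12m^2$. We therefore take the average of the two.

\begin{lemma}[Averaging]\label{lem:avg}
Let $M$ be as in \eqref{eq:M}, and put $\Omega=\sup M$ and
$m=\int xM(x)\,dx$. Then $N(x)=\frac12\bigl(M(x)+M(x+m)\bigr)$ is a compactly
supported density with $N\le\Omega$, and
\[
\int x^2N(x)\,dx=\frac23,\qquad
\int N(x)\cos\xi x\,dx\le\frac{\sin^2\xi}{\xi^2}\quad(\xi\in\R\setminus\{0\}).
\]
\end{lemma}

Next we move the mass of $N$ onto the grid $\frac1{10}\Z$, dividing the mass at
each point linearly between its two neighbors. A test function then has to be
evaluated only at integers.

\begin{lemma}[Rounding]\label{lem:round}
With $\Omega$ as in Lemma~\ref{lem:avg}, there is a finitely supported sequence
$(n_j)_{j\in\Z}$ such that
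\[
0\le n_j\le\frac{\Omega}{10},\qquad \sum_jn_j=1,\qquad
\sum_jj^2n_j\le\frac{200}3+\frac14,
\]
and, for every $0<\theta<2\pi$,
\[
\sum_jn_j\cos j\theta\ \le\
\tau(\theta):=\frac{(2+\cos\theta)\sin^2(10\theta)}{600\,(1-\cos\theta)} .
\]
\end{lemma}

\subsection{Exponential Kernels for the Autocorrelation Problem}

Replacing $f$ by its restriction to $J=[-\frac14,\frac14]$ does not increase
the left side of \eqref{eq:62} and does not change the right side. By
homogeneity, we may assume that $f$ is a density supported in $J$. Then $f*f$
is supported in $I=[-\frac12,\frac12]$.

We estimate the energy of the even part of $f$ from both sides. The upper
estimate is a variant of one due to Martin and O'Bryant \cite{MO}, who built on
work of Yu \cite{Yu}.

\begin{lemma}[Energy from above]\label{lem:upper}
Let $f$ be a density supported in $J$ with $\Omega=\sup f*f<\infty$, and let
$\nu=\frac12(f+\tilde f)$. If $K\in L^2(\R)$ is non-negative, bounded and even,
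then
\[
2\En_K(\nu)\ \le\ \Bigl(\Omega+\frac23\Bigr)\int_IK
+\frac{\|K\|_2^2+1}{6}+\frac32(\Omega-1).
\]
\end{lemma}

For the lower estimate we use the kernels $k_a(x)=e^{-|x|/a}/(2a)$.

\begin{lemma}[Energy from below]\label{lem:lower}
Let $K=pk_a+qk_b$, where $a,b>0$, $p,q\ge0$ and $p+q=1$. Put
$c=\sqrt{qa^2+pb^2}$. Every density $\nu$ supported in $J$ satisfies
\[
\En_K(\nu)\ \ge\ \frac1{\frac12+2(a+b-c)} .
\]
\end{lemma}

For $q=0$ this is the classical formula for the capacity of an interval with
respect to an exponential kernel. The general case uses the standard
description of a sum of reproducing kernels \cite{Ar}, in the form of a
Cauchy--Schwarz inequality with two components. Hou and Zhao \cite{HZ} use a
discrete inequality of the same kind for Sidon sets. The idea of mixing
several scales in the Martin--O'Bryant argument appears, with arcsine kernels,
in work of Piterbarg, Bajaj and Vincent \cite{PBV}.

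\section{Results}

\subsection{The two certificates}

For the overlap problem we use the even function on $\Z$ given by
\begin{equation}\label{eq:W}
W(j)=180-j^2-119\cos(34^\circ j)-58\cos(48^\circ j)-3\cos(90^\circ j).
\end{equation}
Since $119+58+3=180$, we have $W(0)=0$, and $W(j)\le360-j^2<0$ for $|j|\ge19$.
The remaining values are in Table~\ref{tab:W}.

\begin{table}[ht]
\centering\small
\caption{The test function \eqref{eq:W}. Each entry is within $0.001$ of the
true value. The sixteen positive entries of the last column add up to
$1477.621$.}\label{tab:W}
\medskip
\begin{tabular}{rrrrr}
\toprule
$j$ & $119\cos(34^\circ j)$ & $58\cos(48^\circ j)$ & $3\cos(90^\circ j)$ & $W(j)$\\
\midrule
1  & $98.655$   & $38.810$  & $0$  & $41.535$\\
2  & $44.578$   & $-6.063$  & $-3$ & $140.484$\\
3  & $-24.741$  & $-46.923$ & $0$  & $242.664$\\
4  & $-85.601$  & $-56.733$ & $3$  & $303.334$\\
5  & $-117.192$ & $-29.000$ & $0$  & $301.192$\\
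6  & $-108.712$ & $17.923$  & $-3$ & $237.789$\\
7  & $-63.060$  & $52.986$  & $0$  & $141.075$\\
8  & $4.153$    & $52.986$  & $3$  & $55.861$\\
9  & $69.946$   & $17.923$  & $0$  & $11.131$\\
10 & $111.823$  & $-29.000$ & $-3$ & $0.177$\\
11 & $115.465$  & $-56.733$ & $0$  & $0.267$\\
12 & $79.627$   & $-46.923$ & $3$  & $0.296$\\
13 & $16.562$   & $-6.063$  & $0$  & $0.501$\\
14 & $-52.166$  & $38.810$  & $-3$ & $0.357$\\
15 & $-103.057$ & $58.000$  & $0$  & $0.057$\\
16 & $-118.710$ & $38.810$  & $3$  & $0.901$\\
17 & $-93.773$  & $-6.063$  & $0$  & $-9.164$\\
18 & $-36.773$  & $-46.923$ & $-3$ & $-57.304$\\
\bottomrule
\end{tabular}
\end{table}

For the autocorrelation problem we use
\begin{equation}\label{eq:K}
K=pk_a+qk_b,\qquad p=0.97,\quad q=0.03,\quad a=0.07,\quad b=0.002 .
\end{equation}

\subsection{The resulting bounds}

\begin{theorem}\label{thm:main}
$C_{6.5}\ge0.3793$ and $C_{6.2}\ge1.3$.
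\end{theorem}

\begin{proof}
\emph{Minimum overlap.} Take $(n_j)$ from Lemma~\ref{lem:round}. We have
$\tau(90^\circ)=0$ and
\[
\tau(34^\circ)<\frac{2.8291\cdot0.11698}{600\cdot0.17096}<0.00323,\qquad
\tau(48^\circ)<\frac{2.67\cdot0.75}{600\cdot0.3308}<0.0101 .
\]
Hence
\[
\sum_jn_jW(j)\ \ge\ 180-\frac{200}3-\frac14-119\cdot0.00323-58\cdot0.0101
\ >\ 112.11 .
\]
On the other hand, $0\le n_j\le\Omega/10$, so Table~\ref{tab:W} gives
\[
\sum_jn_jW(j)\ \le\ \frac{\Omega}{10}\sum_j\max\{W(j),0\}
\ \le\ \frac{\Omega}{10}\cdot2\,(1477.621+0.016)\ <\ 295.53\,\Omega .
\]
Therefore $\Omega>112.11/295.53>0.3793$.

\medskip
\emph{Autocorrelation.} Let $f$ be a density supported in $J$, and suppose that
$\Omega=\sup f*f\le1.3$. Let $\nu=\frac12(f+\tilde f)$ and take $K$ from
\eqref{eq:K}. Here $c^2=0.00015088>0.01228^2$, so Lemma~\ref{lem:lower} gives
\[
2\En_K(\nu)>\frac2{0.61944}>3.2287 .
\]
From $\int k_ak_b=1/(2a+2b)$ and $e^{50/7}<1300$ we get
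\[
\|K\|_2^2=\frac{0.9409}{0.28}+\frac{0.0291}{0.072}+\frac{0.0009}{0.008}<3.878,
\qquad
\int_IK\le1-0.97\,e^{-50/7}<0.9993 .
\]
Lemma~\ref{lem:upper} now gives
\[
2\En_K(\nu)\le\Bigl(1.3+\frac23\Bigr)\cdot0.9993+0.813+0.45<3.2283,
\]
a contradiction.
\end{proof}

Table~\ref{tab:history} compares the theorem with earlier work. We know of no
larger lower bound for $C_{6.2}$. Our bound for $C_{6.5}$ is not a record:
computer-certified bounds of about $0.38055$ have been reported by Price
\cite{Pr} and by Chung, Du and Wesley \cite{CDW}. Those works already apply
White's Fourier inequality at arbitrary real frequencies, as we do. They use
several certificates to cover the possible values of the mean, a step that
Lemma~\ref{lem:avg} removes.\footnote{The figures and methods attributed to
\cite{CDW,PBV,Pr} are quoted from memory and have not been rechecked. No proof
here depends on them.}

\begin{table}[ht]
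\centering\small
\caption{Selected lower bounds, in increasing order.}\label{tab:history}
\medskip
\begin{tabular}{ll@{\qquad}ll}
\toprule
\multicolumn{2}{l}{Minimum overlap ($C_{6.5}$)} &
\multicolumn{2}{l}{Autocorrelation ($C_{6.2}$)}\\
\midrule
$0.35639$  & Moser \cite{Mo}        & $1.262$  & Martin--O'Bryant \cite{MO}\\
$0.379005$ & White \cite{W}         & $1.2748$ & Matolcsi--Vinuesa \cite{MV}\\
$0.37912$  & Kim--Pilanci \cite{KP} & $1.28$   & Cloninger--Steinerberger \cite{CS}\\
$\mathbf{0.3793}$ & Theorem~\ref{thm:main} & $1.292$ & Piterbarg--Bajaj--Vincent \cite{PBV}\\
$0.38055$  & \cite{CDW,Pr}          & $1.2937$ & Kim--Pilanci \cite{KP}\\
 & & $\mathbf{1.3}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Choice of parameters and verification}

The proof does not depend on the following comments.

The upper estimate for $\sum n_jW(j)$ loses little when $W$ is close to zero
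wherever $n_j$ lies strictly between $0$ and $\Omega/10$. This transition
should occur around $|j|=5/\Omega\approx13$, so we made $W$ nearly vanish for
$10\le|j|\le16$. The three angles are solutions of
$\tan13\theta=26\tan(\theta/2)$, rounded to whole degrees. The total in
Table~\ref{tab:W} can be confirmed independently with Dirichlet's kernel:
\[
\sum_{|j|\le16}W(j)
=2945+119\,\frac{\sin21^\circ}{\sin17^\circ}
-58\,\frac{\sin72^\circ}{\sin24^\circ}=2955.24\ldots
\]

For $C_{6.2}$, the single kernel $k_{0.06}$ already gives $1.279$. A narrow
second component of small weight $q$ lowers $a+b-c$ by roughly $a\sqrt q$, while
the cost in $\|K\|_2^2$ is of order $q/a+q^2/b$. The values in \eqref{eq:K}
balance these effects.

\section{Conclusion}

Both bounds of \cite{KP} follow, with room to spare, from test functions that
fit on one line. Neither proof uses semidefinite constraints. We chose the
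parameters for ease of checking. A finer grid with more cosines, or a kernel
with more scales, should give somewhat better constants at the price of more
arithmetic.

\appendix

\section{Proofs for the Erd\H{o}s minimum overlap problem}\label{app:overlap}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Both $f$ and $g$ are densities. If $X$ and $Y$ are independent random variables
with these densities, then $M$ is the density of $Y-X$. So $N$ is a compactly
supported density, and clearly $N\le\Omega$.

Since $f+g=\mathbf 1_{[-1,1]}$, we have $\E X+\E Y=0$ and
$\E X^2+\E Y^2=\frac23$. Thus $\E Y=-\E X=m/2$, and
\[
\int x^2M(x)\,dx=\E(Y-X)^2=\frac23+\frac{m^2}2,\qquad
\int x^2M(x+m)\,dx=\E(Y-X)^2-m^2=\frac23-\frac{m^2}2 .
\]
The average of these is $\frac23$.

Finally, $\hat M=\overline{\hat f}\,\hat g$ and
$\hat N(\xi)=\frac12(1+e^{im\xi})\hat M(\xi)$. Using
$2|\hat f||\hat g|\le|\hat f|^2+|\hat g|^2$, we obtain
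\[
\re\hat N\ \le\ \tfrac12\re\bigl(\overline{\hat f}\,\hat g\bigr)
+\tfrac12|\hat f||\hat g|\ \le\ \tfrac14|\hat f+\hat g|^2
\ =\ \frac{\sin^2\xi}{\xi^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Delta(y)=\max\{1-|y|,0\}$ and define
\[
n_j=\int\Delta(10x-j)\,N(x)\,dx .
\]
Since $0\le N\le\Omega$ and $\int\Delta=1$, we have $0\le n_j\le\Omega/10$. If
$y$ has fractional part $\{y\}$, then
\[
\sum_j\Delta(y-j)=1,\qquad
\sum_jj^2\Delta(y-j)=y^2+\{y\}(1-\{y\})\le y^2+\tfrac14 .
\]
Putting $y=10x$ and integrating against $N$ gives the claims about the mass and
the second moment.

Fix $0<\theta<2\pi$ and let $\omega_k=\theta+2\pi k$ for $k\in\Z$. The function
$\sum_j\Delta(y-j)e^{-i\theta(y-j)}$ is continuous and $1$-periodic. Its $k$th
Fourier coefficient is $\hat\Delta(\omega_k)=4\sin^2(\theta/2)/\omega_k^2$.
These coefficients are summable, so the function equals its Fourier series.
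Multiplying by $e^{i\theta y}$ and taking real parts gives
\begin{equation}\label{eq:alias}
\sum_j\Delta(y-j)\cos j\theta
=4\sin^2(\theta/2)\sum_k\frac{\cos\omega_ky}{\omega_k^2}.
\end{equation}
At $y=0$ this reads $\sum_k\omega_k^{-2}=1/(4\sin^2(\theta/2))$. Differentiating
twice in $\theta$ gives
\[
\sum_k\omega_k^{-4}=\frac{2+\cos\theta}{48\sin^4(\theta/2)} .
\]
Now put $y=10x$ in \eqref{eq:alias} and integrate against $N$. The coefficients
on the right are positive, so we may apply Lemma~\ref{lem:avg} to each term
with $\xi=10\omega_k$. Since $\sin10\omega_k=\sin10\theta$,
\[
\sum_jn_j\cos j\theta\ \le\
4\sin^2(\theta/2)\,\frac{\sin^2(10\theta)}{100}\sum_k\omega_k^{-4}
\ =\ \tau(\theta).\qedhere
\]
\end{proof}

\section{Proofs for the first autocorrelation inequality}\label{app:auto}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The functions $h=f*f$ and $r=f*\tilde f$ are densities supported in $I$, an
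interval of length $1$. Since $|\hat r|=|\hat h|$, Plancherel's theorem gives
$\int r^2=\int h^2\le\Omega$. Hence $\int_I(r-1)^2\le\Omega-1$.

Let $\kappa=\int_IK$. Expand $\nu=\frac12(f+\tilde f)$, use that $K$ is even
and non-negative, and then apply $st\le\frac16s^2+\frac32t^2$:
\begin{align*}
2\En_K(\nu)=\int Kh+\int Kr
&\le\Omega\kappa+\kappa+\int_I(K-1)(r-1)\\
&\le\Omega\kappa+\kappa+\tfrac16\bigl(\|K\|_2^2-2\kappa+1\bigr)
+\tfrac32(\Omega-1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For real $u\in H^1(\R)$, write $Q_a(u)=\int(u^2+a^2u'^2)$. Since
$\hat k_a(\xi)=1/(1+a^2\xi^2)$,
\[
Q_a(u)=\frac1{2\pi}\int(1+a^2\xi^2)\,|\hat u|^2\,d\xi,\qquad
\En_{k_a}(\nu)=\frac1{2\pi}\int\frac{|\hat\nu|^2}{1+a^2\xi^2}\,d\xi .
\]
Also $\hat u\in L^1$, so $\int u\nu=\frac1{2\pi}\int\hat u\,\overline{\hat\nu}$.
By Cauchy--Schwarz, $\int u\nu\le\sqrt{Q_a(u)\,\En_{k_a}(\nu)}$. If
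$u,v\in H^1(\R)$ satisfy $pu+qv=1$ on $J$, a second application of
Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
1=\Bigl(p\int u\nu+q\int v\nu\Bigr)^2
\le\bigl(pQ_a(u)+qQ_b(v)\bigr)\,\En_K(\nu).
\end{equation}

For a real number $t$, let $w(x)=t\cosh(x/c)/\cosh(1/(4c))$, so that
$w(\pm\frac14)=t$. Define
\begin{align*}
u&=1-qw, & v&=1+pw &&\text{on }J,\\
u&=(1-qt)\,e^{-(|x|-1/4)/a}, & v&=(1+pt)\,e^{-(|x|-1/4)/b} &&\text{outside }J.
\end{align*}
These functions are continuous, lie in $H^1(\R)$, and satisfy $pu+qv=1$ on $J$.
Since $c^2w''=w$, the contribution of $J$ to $pQ_a(u)+qQ_b(v)$ is
\[
\int_J\bigl(1+pq\,(w^2+c^2w'^2)\bigr)
=\frac12+pq\,\bigl[c^2ww'\bigr]_{-1/4}^{1/4}
=\frac12+2pqc\,t^2\tanh\frac1{4c}
\le\frac12+2pqc\,t^2 .
\]
The complement of $J$ contributes $2pa(1-qt)^2+2qb(1+pt)^2$. With $s=qa+pb$,
the total is at most
\[
\frac12+2\Bigl(a+b-s-2pq(a-b)\,t+pq(c+s)\,t^2\Bigr).
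\]
Choose $t=(a-b)/(c+s)$. Because $pq(a-b)^2=c^2-s^2$, the last two terms in the
parentheses add up to $s-c$. Hence
$pQ_a(u)+qQ_b(v)\le\frac12+2(a+b-c)$, and \eqref{eq:CS} completes the proof.
\end{proof}

\end{document}
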